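# The price of the equality constraint in specified-time distributed optimization over lossy links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lv, Wen and Wen gave a sampled-data algorithm that solves a resource allocation problem at a specified time while supply equals demand throughout. We determine how much of this guarantee survives when any packet may be lost without its sender being told. The algorithm is arbitrary, except that an agent that has heard nothing keeps its initial allocation. It must reach the optimum after $K$ exchanges if no packet is lost. On every strongly connected digraph of diameter $D$, confining the imbalance to a band of width $\eta$ under all loss patterns takes $K=\mathcal W/\eta+O(D)$ exchanges, where $\mathcal W$ is the earth mover's distance from the initial allocation to the optimal one and back. Exact balance can be kept only up to a failure probability. For this probability we assume that every agent has to move, that $K\ge2D$, and that the losses do not depend on the algorithm's random choices. On every connected undirected graph its least value is, within an absolute factor, the value of a pursuit game divided by $K$. For graphs that embed in a fixed dimension with bounded distortion, the game value has the order of a Riesz capacity. The least failure probability is $\Theta(n/(K\ln n))$ on an undirected ring of $n$ agents and $\Theta(n/K)$ on a directed ring.

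## I. Introduction

In economic dispatch and related problems, a multi-agent network (MAN) divides a fixed demand among its agents at least cost. If the allocations are applied while the algorithm runs, they should meet the demand at every instant. Laplacian-based designs have this property [2], and some converge in fixed time [3].

Zhou, Lv, Wen and Wen [1] obtained a stronger combination. Their algorithm uses sampled communication on any strongly connected digraph and keeps the equality constraint throughout. It reaches the optimum at a time $T_c$ chosen independently of the initial conditions and the topology. Later work keeps the constraint under bounded, link-symmetric delays [4] and studies recovery from violations [5]. For averaging, running sums recover the mass carried by lost packets [6], but the mass held by the agents is not constant in the meantime.

The balance in [1] holds because every packet arrives, so that a change made by its sender is offset by its receivers. This raises the question of what any algorithm can guarantee on unreliable links. The closest earlier work concerns coordinated attack, where agents must take a common binary decision. Gray [7] showed that this is impossible with certainty, and Varghese and Lynch [8] found the trade-off between rounds and error probability. Allocation differs in two ways. Its errors have sizes, which may add up or cancel. It also needs no common decision, since some transfers may be completed while others are abandoned.

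This paper makes three contributions.

First, we find the number of exchanges needed to keep the imbalance in a given band, up to an additive $3D$, on every instance and every strongly connected digraph (Theorem 1). It is governed by a round-trip transportation cost. The two-agent case is essentially the trade-off of [8], with probabilities read as amounts.

Second, for instances in which every agent has to move, we bound the least probability of ever violating the constraint. For $K\ge 2D$ the bounds match within a factor $O(\ln 2D)$ on digraphs (Theorem 2) and within an absolute factor on undirected graphs (Theorem 3).

Third, we evaluate the undirected bound for graphs with a Euclidean embedding of bounded dimension and distortion (Theorem 4). On paths and rings, exact balance is easier than coordinated attack by a factor of order $\ln n$. On square grids it is no easier, up to constants.

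Several tools are borrowed. The counter below is Awerbuch's synchronizer [9]. The loss patterns are consistent cuts [10], and their use resembles the shifting argument for clocks [11]. On a path, our game is a version of the hunter and rabbit game. Its logarithm was found by Adler et al. [12] and linked to Kakeya sets in [13]. The proof of Theorem 4 adapts the projection method [14], Lyons' capacity estimate for trees [15] as used for Kakeya sets in [16], and the comparison of tree and Euclidean energies [17].

Section II sets up the problem. Sections III and IV treat directed and undirected MANs. Section V gives a numerical example, and Section VI concludes.

**Notation.** The vector $\mathbf 1$ has all entries equal to one, and $\operatorname{sat}_L(u)=\min\{\max\{u,0\},L\}$. Maxima, minima and saturations of vectors are taken entrywise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

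## II. Preliminaries and problem formulation

### A. Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph without loops on $n\ge2$ agents. A link $(i,j)$ carries packets from $i$ to $j$. An undirected edge is a pair of opposite links. Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $D=\max_{i,j}d(i,j)$. Define

$$
\Pi=\{\theta\in\mathbb R^n:\ \theta_j\le\theta_i+1\ \text{ for all }(i,j)\in\mathcal E\},\qquad \Pi_{\mathbb Z}=\Pi\cap\mathbb Z^n .
$$

The set $\Pi$ is convex and is closed under maxima, minima and addition of multiples of $\mathbf 1$. Its elements satisfy $\theta_j-\theta_i\le d(i,j)\le D$.

For $\mathbf 1^T\Delta=0$, the earth mover's distance $W(\Delta)$ is the least value of $\sum_{e\in\mathcal E}F_e$ over flows $F\ge0$ with net inflow $\Delta_i$ at each agent $i$. The round-trip cost is

$$
\mathcal W(\Delta)=W(\Delta)+W(-\Delta).
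$$

It is positive unless $\Delta=0$. The next lemma is the duality and integrality theorem for minimum-cost flows [18].

**Lemma 1.** $W(\Delta)=\max_{\theta\in\Pi}\theta^T\Delta$, and the maximum is attained in $\Pi_{\mathbb Z}$.

For $\tau,\theta\in\mathbb Z^n$, let $N(\tau,\theta)$ be the number of distinct values among the $\tau_i-\theta_i$. Define

$$
h(\mathcal G)=\min_{\text{law of }\tau}\ \max_{\theta\in\Pi_{\mathbb Z}}\ \mathbb E\,N(\tau,\theta). \tag{1}
$$

Up to adding a constant there are finitely many $\theta$, and $N$ takes finitely many values. Thus (1) is the value of a finite game, and the minimum is attained.

**Lemma 2.** Let $\theta$ be a random element of $\Pi_{\mathbb Z}$ with $\mathbb P(\theta_i-\theta_j=z)\le q_{ij}$ for all $i,j,z$. Then every probability vector $\mu$ satisfies $h(\mathcal G)\ge1/\sum_{i,j}\mu_i\mu_jq_{ij}$.

*Proof.* Fix $\tau$. The Cauchy–Schwarz inequality gives

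$$
N(\tau,\theta)\ge\Big(\sum_{i,j}\mu_i\mu_j\,1[\tau_i-\theta_i=\tau_j-\theta_j]\Big)^{-1}.
$$

By Jensen's inequality, the mean of $N(\tau,\theta)$ over $\theta$ is at least the stated bound. Now average over any law of $\tau$. ∎

### B. Problem formulation

As in [1], the agents seek the solution $x^*$ of

$$
\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nx_i(0)=C .
$$

**Assumption 1.** Each $f_i:\mathbb R\to\mathbb R$ is strongly convex.

This is used only to ensure that minimizers exist and are unique. Write $\Delta^*=x^*-x(0)$. The *data* of agent $i$ are $f_i$ and $x_i(0)$.

There are $K\ge1$ exchanges before $T_c$, one per sampling instant. After exchange $k$ the agents simultaneously set their allocations to $x(k)$, and they hold them until the next update. The imbalance is

$$
e(k)=\mathbf 1^Tx(k)-C .
$$

A *loss pattern* specifies, for each link and each exchange, whether the packet is delivered. The sender is not told. Acknowledgments are ordinary packets and may also be lost.

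The packets an agent sends at exchange $k$ are arbitrary functions of its data and of what it received before exchange $k$. Its allocation $x_i(k)$ may also use what it received at exchange $k$. Agents know the graph and their labels, and neither memory nor packet size is limited. A randomized algorithm may depend measurably on a common random seed. The loss pattern does not depend on the seed.

**Assumption 2.** An agent that has received no packet keeps its allocation at $x_i(0)$.

Both algorithms of [1] satisfy this when the terms belonging to missing packets are omitted. Some such condition is needed for a bound on an individual instance, since otherwise $x^*$ could be written into the algorithm. Subject to it, our lower bounds hold even for algorithms tailored to the instance.

There are two natural ways to relax the requirement $e(k)=0$.

**Problem 1.** Given $\eta_-,\eta_+\ge0$, reach $x(K)=x^*$ when no packet is lost, and keep $-\eta_-\le e(k)\le\eta_+$ for all $k$ under every loss pattern.

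**Problem 2.** Given $\delta\ge0$, reach $x(K)=x^*$ almost surely when no packet is lost, and ensure $\mathbb P(e(k)\ne0\text{ for some }k)\le\delta$ under every loss pattern.

Write $\eta=\eta_-+\eta_+$. Let $K^*$ be the least $K$ for which Problem 1 is solvable. Let $\delta^*_K$ be the infimum of the $\delta$ for which Problem 2 is solvable.

## III. Specified-time distributed optimization for lossy directed MANs

We begin with the algorithm. Agent $i$ keeps a counter with $\ell_i(0)=0$. At exchange $k$ it sends $\ell_i(k-1)$ and all the data it knows. It then sets

$$
\ell_i(k)=1+\min_{j:(j,i)\in\mathcal E}\hat\ell_{ij}(k), \tag{2}
$$

where $\hat\ell_{ij}(k)$ is the last counter value received from $j$, or $-1$ if there is none.

Let $\eta>0$. Let $\Delta$ be a target displacement, computed from the data of all agents, with $\mathbf 1^T\Delta=0$. If $\Delta=0$, nobody moves. Otherwise put $L=\mathcal W(\Delta)/\eta$. By Lemma 1, the map $\theta\mapsto\theta^T\Delta$ sends $\Pi$ onto $[-W(-\Delta),W(\Delta)]$, an interval of length $L\eta$. We can therefore choose $\bar\theta\in\Pi$, by a fixed rule, such that

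$$
\bar\theta^T\Delta=W(\Delta)-L\eta_+=-W(-\Delta)+L\eta_- . \tag{3}
$$

After adding a constant, $\bar\theta\in[D,2D]^n$. The allocation is

$$
x_i(k)=x_i(0)+\frac{\Delta_i}{L}\operatorname{sat}_L\big(\ell_i(k)-\bar\theta_i\big). \tag{4}
$$

**Lemma 3.** The following hold under every loss pattern.

1. $\ell(k)\in\Pi_{\mathbb Z}$.
2. If $\ell_i(k)\ge r$, agent $i$ knows the data of every $j$ with $d(j,i)\le r$.
3. If every link delivers at least once in each of the first $r$ blocks of $B$ exchanges, then $\ell_i(rB)\ge r$ for all $i$.
4. Each agent can evaluate (4), and $-\eta_-\le e(k)\le\eta_+$.

*Proof.* By induction the counters are nondecreasing. Hence $\ell_i(k)\le1+\hat\ell_{ij}(k)\le1+\ell_j(k)$ for each link $(j,i)$, which proves part 1.

For $r\ge 1$, we have $\ell_i(k)\ge r$ exactly when $i$ has received a counter value of at least $r-1$ from every in-neighbor. Parts 2 and 3 follow by induction on $r$.

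If $\ell_i(k)<D$, then (4) equals $x_i(0)$. Otherwise agent $i$ knows all the data, so it can evaluate (4). The vector

$$
z=\bar\theta+\operatorname{sat}_L(\ell(k)-\bar\theta)=\min\{\max\{\ell(k),\bar\theta\},\ \bar\theta+L\mathbf 1\}
$$

belongs to $\Pi$. Since $e(k)=(z-\bar\theta)^T\Delta/L$, Lemma 1 and (3) give part 4. ∎

The next lemma shows that every algorithm, on suitable loss patterns, acts as a function of such counters.

**Lemma 4.** Fix an algorithm satisfying Assumption 2, an instance and a seed. Let $\Delta=x(K)-x(0)$ in the loss-free run. There are functions $\phi_i:\mathbb Z\to\mathbb R$ with

$$
\phi_i(t)=0\quad(t\le0),\qquad \phi_i(t)=\Delta_i\quad(t\ge K),
$$

such that for each $\ell\in\Pi_{\mathbb Z}$ a loss pattern depending only on $\ell$ and $K$ gives

$$
e(K)=\sum_{i=1}^n\phi_i(\ell_i). \tag{5}
$$

*Proof.* For $0\le t\le K$, let $\phi_i(t)$ be the final displacement of agent $i$ when it receives the packets of the loss-free run at exchanges $1,\dots,t$ and nothing afterwards. Then $\phi_i(0)=0$ and $\phi_i(K)=\Delta_i$. Extend $\phi_i$ by these constants. Since $\operatorname{sat}_K\ell\in\Pi_{\mathbb Z}$, we may assume $\ell\in\{0,\dots,K\}^n$.

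Deliver the packet on link $(i,j)$ at exchange $k$ if and only if $k\le\ell_j$. We claim that every delivered packet is the same as in the loss-free run. Suppose this holds before exchange $k$, and let $k\le\ell_j$. Each in-neighbor $i$ of $j$ has $\ell_i\ge\ell_j-1\ge k-1$. It has therefore received all its loss-free packets so far, and it sends its loss-free packet at exchange $k$. The claim follows by induction, and it implies (5). ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\mathcal G$ is strongly connected. If $\eta>0$, then

$$
\frac{\mathcal W(\Delta^*)}{\eta}-D+1\ \le\ K^*\ \le\ \left\lceil\frac{\mathcal W(\Delta^*)}{\eta}\right\rceil+2D . \tag{6}
$$

More generally, let $\eta\ge0$, and consider an algorithm with integrable outputs such that $\mathbb E\,e(K)\in[-\eta_-,\eta_+]$ under every loss pattern. If its mean loss-free displacement $\Delta$ satisfies $\mathbf 1^T\Delta=0$, then

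$$
\mathcal W(\Delta)\le(K+D-1)\,\eta . \tag{7}
$$

*Proof.* Use (4) with $\Delta=\Delta^*$. Without losses, Lemma 3 gives $\ell_i(k)\ge k$. Hence $x(k)=x^*$ once $k\ge L+2D$, which proves the upper bound.

For (7), let $\bar\phi_i$ be the mean of $\phi_i$ over the seed. By Lemma 1 there are $\theta,\theta'\in\Pi_{\mathbb Z}$ with

$$
\theta^T\Delta=W(\Delta),\qquad \theta'^{\,T}\Delta=-W(-\Delta).
$$

After adding constants, both lie in $\{0,\dots,D\}^n$. For any integer $u\in[0,D]$,

$$
\sum_{t=1-D}^{K-1}\bar\phi_i(t+u)=\sum_{t=1}^{K-1}\bar\phi_i(t)+u\Delta_i .
$$

Apply this with $u=\theta_i$ and with $u=\theta_i'$, subtract, and sum over $i$:

$$
\sum_{t=1-D}^{K-1}\Big[\sum_i\bar\phi_i(t+\theta_i)-\sum_i\bar\phi_i(t+\theta'_i)\Big]=(\theta-\theta')^T\Delta=\mathcal W(\Delta).
$$

By Lemma 4, each inner sum is the mean imbalance under some loss pattern. Each of the $K+D-1$ brackets is therefore at most $\eta$. This proves (7) and the lower bound in (6). ∎

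For $\rho\ge0$, define

$$
f_\rho=\min\{f(y):\ \mathbf 1^Ty=C,\ \mathcal W(y-x(0))\le\rho\}.
$$

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and $\mathcal G$ is strongly connected.

1. An algorithm that almost surely keeps exact balance under every loss pattern almost surely never leaves $x(0)$ in the loss-free run. This remains true with infinitely many sampling instants accumulating at $T_c$.
2. If a deterministic algorithm respects the band under every loss pattern and its loss-free output is balanced, then that output has cost at least $f_{(K+D-1)\eta}$. For $K\ge2D$, such an algorithm can attain $f_{(K-2D)\eta}$.

*Proof.* For each $k$ there are finitely many loss patterns on $k$ exchanges. Thus in part 1 almost every seed gives exact balance on all of them, for all $k$. Fix such a seed and apply (7) with $\eta=0$ to the first $k$ exchanges.

The lower bound in part 2 is (7). For the upper bound, aim (4) at the minimizer that defines $f_{(K-2D)\eta}$. ∎

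**Remark 3.1.** Suppose each exchange takes at least $\epsilon$ seconds. Then (6) forces $T_c\ge\epsilon\,(\mathcal W(\Delta^*)/\eta-D+1)$. On lossy links, the settling time therefore depends on both the initial conditions and the topology.

**Remark 3.2.** Algorithm (4) also makes nearly optimal progress when losses occur. If every link delivers at least once in each block of $B$ exchanges, it finishes within $B\lceil L+2D\rceil$ exchanges without knowing $B$. Conversely, suppose packets arrive exactly at the multiples of $B$. Applying (7) to those exchanges shows that any algorithm respecting the band under every loss pattern needs at least $B(L-D+1)$.

The lower bounds do rely on the possibility of long outages. If a bound $B$ is known and guaranteed, the agents can gather all data and switch together after $BD$ exchanges.

**Remark 3.3.** The cost functions need not be transmitted. Run the algorithm of [1] on virtual allocations for $K_0$ exchanges, where $1\le K_0<K$, and let $\Delta$ be its loss-free displacement. Afterwards send empty packets. An agent that misses a packet falls silent, and $\ell_i$ counts the exchanges before its first miss.

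Again $\ell\in\Pi_{\mathbb Z}$, and an agent with $\ell_i\ge K_0$ knows $\Delta_i$. Rule (4) with $\bar\theta=K_0\mathbf 1$ and $L=K-K_0$ keeps the imbalance in $[-W(-\Delta)/L,\ W(\Delta)/L]$. Without losses it reaches $x(0)+\Delta$. By (7), this band is asymptotically the narrowest possible for that target when $K_0+D=o(K)$.

We now turn to Problem 2. Let $g$ be the maximum, over agents, of the length of a shortest directed cycle through the agent.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\mathcal G$ is strongly connected, $\Delta_i^*\ne0$ for every $i$, and $K\ge D$. Then

$$
\max\left\{\frac{h(\mathcal G)}{4K+2D},\ \frac{g}{2(K+g-1)}\right\}\le\delta_K^*\le\frac{D}{K-D+1}, \tag{8}
$$

and

$$
h(\mathcal G)\ge\frac{D+1}{5+4\ln D}. \tag{9}
$$

*Proof. Upper bound.* Draw $\sigma$ uniformly from $\{D,\dots,K\}$ and run the counters (2). All agents hold $x(0)$ until the last exchange. Agent $i$ then switches to $x_i^*$ if $\ell_i(K)\ge\sigma$. Without losses all agents switch. Balance can fail only if $\min_i\ell_i(K)<\sigma\le\max_i\ell_i(K)$, and at most $D$ values of $\sigma$ satisfy this.

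*First lower bound.* Consider a solution of Problem 2. For almost every seed, each function $\phi_i$ of Lemma 4 has a first index $s_i\in\{1,\dots,K\}$ with $\phi_i(s_i)\ne\phi_i(s_i-1)$. Put $\tau_i=2s_i-1$. By (1), some fixed $\theta\in\Pi_{\mathbb Z}\cap[0,D]^n$ has $\mathbb E\,N(\tau,\theta)\ge h(\mathcal G)$.

Independently of the seed, draw $t$ uniformly from $\{1-D,\dots,2K-1\}$ and draw independent fair bits $b_i$. Set

$$
\ell_i=\left\lfloor\frac{t+\theta_i+b_i}{2}\right\rfloor .
$$

Along a link the numerator increases by at most two, so $\ell\in\Pi_{\mathbb Z}$.

Fix the seed. Exactly $N(\tau,\theta)$ of the possible values of $t$ equal $\tau_i-\theta_i$ for some $i$. For such $t$ and $i$, flipping $b_i$ moves $\ell_i$ between $s_i-1$ and $s_i$ and changes no other entry. It therefore changes the sum (5). Thus that sum is nonzero with probability at least $1/2$ over the bits.

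Averaging over the seed and $t$, balance fails with probability at least $h(\mathcal G)/(2(2K+D-1))$. Some fixed loss pattern gives at least this failure probability.

*Second lower bound.* Let agent $j$ attain $g$, and put $\theta_i=d(j,i)$. Let $\theta'$ agree with $\theta$ except that $\theta'_j=g$. Every link $(i,j)$ satisfies $g\le d(j,i)+1$, so both vectors lie in $\Pi_{\mathbb Z}$.

The imbalances (5) for $t\mathbf 1+\theta'$ and $t\mathbf 1+\theta$ differ by $\phi_j(t+g)-\phi_j(t)$. Since $\Delta_j^*\neq0$, this difference is nonzero for some $t$ in each residue class modulo $g$. Every such $t$ lies in $\{1-g,\dots,K-1\}$. Hence, for almost every seed, at least $g$ of the corresponding $2(K+g-1)$ choices of $\ell$ violate balance. Averaging over these choices gives the bound.

*Proof of (9).* Take a shortest path $v_0,\dots,v_D$ of length $D$. Put $\theta_i=\lfloor\alpha\,d(v_0,i)\rfloor$, with $\alpha$ uniform on $[0,1]$. Then $\theta\in\Pi_{\mathbb Z}$.

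For $r\ne s$, the event $\theta_{v_r}-\theta_{v_s}=z$ implies $|\alpha(r-s)-z|<1$. Its probability is therefore at most $2/|r-s|$. For each $r$,

$$
1+\sum_{s\ne r}\frac2{|r-s|}\le5+4\ln D .
$$

Lemma 2, with $\mu$ uniform on the path, gives (9). ∎

## IV. Specified-time distributed optimization for lossy undirected MANs

The upper bound in Theorem 2 asks all agents to take the same decision. On an undirected graph, neighboring counters differ by at most one in either direction. This allows a separate decision on each edge of a spanning tree, and the result meets the lower bound up to a constant.

Fix a rooted spanning tree. Let $F_j$ be the sum of the $\Delta_i^*$ over the subtree of $j$, so that $F_j=0$ at the root. Put $L=K-D+1$. Draw $\tau$ from a law attaining (1), and independently draw $U$ uniformly from $\{0,\dots,L-1\}$. Define the thresholds

$$
\sigma_j=D+\big((\tau_j+U)\bmod L\big)\in\{D,\dots,K\}.
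$$

One agent can draw these and send them with its data, so no common seed is needed. The agents run (2) and hold $x(0)$ until the last exchange. They then set

$$
x_i(K)=x_i(0)+F_i\,1[\ell_i(K)\ge\sigma_i]-\sum_{j\text{ child of }i}F_j\,1[\ell_i(K)\ge\sigma_j]. \tag{10}
$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $\mathcal G$ is undirected and connected, $\Delta_i^*\ne0$ for every $i$, and $K\ge D$. Then

$$
\frac{h(\mathcal G)}{4K+2D}\le\delta_K^*\le\frac{2h(\mathcal G)}{K-D+1}.
$$

Algorithm (10) satisfies the upper bound on every instance.

*Proof.* The lower bound is part of Theorem 2.

Write $\ell=\ell(K)$. If $\ell_i<D$, all indicators in (10) vanish. Otherwise agent $i$ knows all the data. Thus (10) can be evaluated. Without losses all indicators equal one, and $x(K)=x^*$.

Fix a loss pattern. It determines $\ell\in\Pi_{\mathbb Z}$ independently of $\tau$ and $U$. Writing $p(j)$ for the parent of $j$, we have

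$$
e(K)=\sum_{j\ne\text{root}}F_j\big(1[\ell_j\ge\sigma_j]-1[\ell_{p(j)}\ge\sigma_j]\big).
$$

Since $|\ell_j-\ell_{p(j)}|\le1$, the $j$th term vanishes unless $\sigma_j\in\{\ell_j,\ell_j+1\}$. This requires $U$ to be congruent to $\ell_j-\tau_j-D$ or $\ell_j-\tau_j-D+1$ modulo $L$. Given $\tau$, at most $2N(\tau,\ell)$ values of $U$ do so for some $j$. The failure probability is therefore at most $2\,\mathbb E N(\tau,\ell)/L\le2h(\mathcal G)/L$. ∎

It remains to evaluate $h(\mathcal G)$. Define the Riesz capacity of $\mathcal G$ by

$$
\frac1{\operatorname{Cap}(\mathcal G)}=\min_\mu I(\mu),\qquad I(\mu)=\sum_{i,j}\frac{\mu_i\mu_j}{\max\{1,d(i,j)\}},
$$

where $\mu$ ranges over probability vectors.

**Theorem 4.** Let $\mathcal G$ be undirected and connected. Suppose there are points $\psi_i\in\mathbb R^m$ and a number $\Lambda\ge1$ such that

$$
d(i,j)\le\|\psi_i-\psi_j\|_\infty\le\Lambda\,d(i,j)\quad\text{for all }i,j .
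$$

Then

$$
\frac{\operatorname{Cap}(\mathcal G)}{m\Lambda}\le h(\mathcal G)\le2^{12}\,3^m\Lambda\operatorname{Cap}(\mathcal G).
$$

*Proof. Lower bound.* Draw $\alpha$ uniformly from $[-1/(m\Lambda),1/(m\Lambda)]^m$ and put $\theta_i=\lfloor\alpha^T\psi_i\rfloor$. Then $\theta\in\Pi_{\mathbb Z}$.

For $i\ne j$, some coordinate of $\psi_i-\psi_j$ has modulus at least $d(i,j)$. Given the other coordinates of $\alpha$, the event $\theta_i-\theta_j=z$ confines this coordinate of $\alpha$ to an interval of length at most $2/d(i,j)$. Hence Lemma 2 applies with $q_{ij}=m\Lambda/\max\{1,d(i,j)\}$.

*Upper bound, step 1: the law of $\tau$.* Translate the points into the positive orthant. For $s\ge0$, partition $\mathbb R^m$ into the standard half-open cubes of side $32^s$. A *cell of level $s$* is the set of agents in one such cube, when this set is nonempty.

The cells of level $0$ are singletons, and at some level $s^*$ there is only one cell. The cells of levels $0,\dots,s^*$ form a rooted tree, in which cells of different levels count as distinct.

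Put $R_s=4\cdot32^s$. Give each non-root cell $c$ of level $s-1$ an independent shift $U_c$, uniform on $\{0,\dots,R_s-1\}$. For $i\in v$, let $\tau_i^v$ be the sum of the shifts of the cells strictly below $v$ that contain $i$. We use $\tau=\tau^{\text{root}}$.

Fix $\theta\in\Pi_{\mathbb Z}$, and set

$$
A_v=\{\tau_i^v-\theta_i:\ i\in v\},\qquad a_v=\mathbb E|A_v| .
$$

We must bound $a_{\text{root}}=\mathbb E\,N(\tau,\theta)$.

*Step 2: a recursion.* Let $v$ have level $s\ge1$. Write $R=R_s$, and let $c$ range over the children of $v$. Then $A_v=\bigcup_c(A_c+U_c)$, and the sets in this union are independent.

On $v$ the entries of $\theta$ differ by less than $32^s=R/4$. Also $0\le\tau_i^c\le R/31$. Hence all the $A_c$ lie in one nonrandom block $\{z,\dots,z+R/2-1\}$. In particular, $a_v\le2R$.

Put $p_c=a_c/R$. For each of the $R/2$ integers $t\in\{z+R/2,\dots,z+R-1\}$, we have $t-A_c\subseteq\{0,\dots,R-1\}$. It follows that $\mathbb P(t\in A_c+U_c)=p_c$, and so

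$$
\mathbb P(t\in A_v)=1-\prod_c(1-p_c).
$$

Over all remaining integers $t$, the probabilities $\mathbb P(t\in A_c+U_c)$ sum to $a_c-Rp_c/2=Rp_c/2$. A union bound for those $t$ gives

$$
\frac{a_v}{R}\le\min\Big\{2,\ \frac12\sum_cp_c+\frac12\Big(1-\prod_c(1-p_c)\Big)\Big\}. \tag{11}
$$

*Step 3: solving the recursion.* Define $\kappa_v=R_1$ at level $0$. At level $s\ge1$, define

$$
\frac1{\kappa_v}=\frac1{\sum_c\kappa_c}+\frac1{R_{s+1}} . \tag{12}
$$

We claim that every cell $v$ of level $s$ satisfies

$$
\frac1{a_v}\ge\frac1{\kappa_v}+\frac1{R_{s+1}} . \tag{13}
$$

At level $0$ this reads $1\ge2/128$. For the induction step put $y_c=\kappa_c/R$ and $Y=\sum_cy_c$. The hypothesis gives $p_c\le y_c/(1+y_c)$. Hence $\sum_cp_c\le Y$ and $\prod_c(1-p_c)\ge e^{-Y}$.

By (12), inequality (13) is equivalent to $a_v/R\le Y/(1+Y/16)$. If $Y\ge3$, the right side exceeds $2$, and (11) suffices. If $Y\le3$, then

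$$
1-e^{-Y}\le\frac{2Y}{2+Y}\le Y-\frac{Y^2}8 .
$$

In this case (11) gives $a_v/R\le Y-Y^2/16\le Y/(1+Y/16)$. This proves (13), and so $a_{\text{root}}\le\kappa_{\text{root}}$.

*Step 4: comparison with the capacity.* Place unit mass at the root, and split the mass of each cell among its children in proportion to $\kappa_c$. Let $\mu$ be the resulting probability vector on the agents. Let $Q_s$ be the sum of $\mu(v)^2$ over the cells of level $s$. Equation (12) gives

$$
\frac{\mu(v)^2}{\kappa_v}=\frac{\mu(v)^2}{R_{s+1}}+\sum_c\frac{\mu(c)^2}{\kappa_c}.
$$

Expanding this down to the leaves,

$$
\frac1{\kappa_{\text{root}}}=\frac1{128}\sum_{s=0}^{s^*}32^{-s}Q_s . \tag{14}
$$

For a pair $i,j$, let $s\ge0$ be least with $\|\psi_i-\psi_j\|_\infty\le32^s$. Then $s\le s^*$ and $1/\max\{1,d(i,j)\}\le32\Lambda\cdot32^{-s}$. The two points lie in equal or touching cubes of level $s$.

Each cube touches $3^m$ cubes, counting itself. By $2ab\le a^2+b^2$, the pairs in equal or touching cubes have total mass at most $3^mQ_s$. With (14), this yields

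$$
\frac1{\operatorname{Cap}(\mathcal G)}\le I(\mu)\le32\cdot3^m\Lambda\sum_{s=0}^{s^*}32^{-s}Q_s=\frac{2^{12}\,3^m\Lambda}{\kappa_{\text{root}}} .
$$

Thus $a_{\text{root}}\le2^{12}3^m\Lambda\operatorname{Cap}(\mathcal G)$ for every $\theta$, as required. ∎

**Corollary 2.** Suppose that Assumptions 1 and 2 hold, $\Delta_i^*\ne0$ for every $i$, and $K\ge2D$. Then $\delta_K^*$ has the following orders.

| Graph | $\delta_K^*$ |
|---|---|
| Undirected path or ring on $n$ agents | $\Theta\big(n/(K\ln n)\big)$ |
| Undirected $w\times r$ grid, $1\le w\le r$, $r\ge2$ | $\Theta\big(r/(K\ln(2r/w))\big)$ |
| Directed ring on $n$ agents | $\Theta(n/K)$ |

*Proof.* The last row follows from (8), with $g=n$ and $D=n-1$.

For the grid, doubled coordinates give $m=2$ and $\Lambda=2$ in Theorem 4. For the undirected ring, equally spaced points on a circle of radius $n/2$ give $m=2$ and $\Lambda=\pi$. By Theorems 3 and 4, it suffices to show that $\min_\mu I(\mu)=\Theta(\ln(2r/w)/r)$ on the grid. The estimates below also apply to the path and the ring, with $w=1$ and $r=n$.

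At most $4\min\{u,w\}$ agents lie at distance $u\ge1$ from a given agent. The uniform vector therefore has

$$
I(\mu)\le\frac1{wr}\Big(1+4\sum_{u=1}^{2r}\frac{\min\{u,w\}}u\Big)=O\Big(\frac{\ln(2r/w)}r\Big).
$$

Conversely, $1/\max\{1,u\}\ge\frac12\sum_{s\ge0}2^{-s}1[u\le2^s]$. If $w\le2^s\le2r$, the agents can be split into at most $8r/2^s$ sets of diameter at most $2^s$. By Cauchy–Schwarz, the pairs at distance at most $2^s$ then have mass at least $2^s/(8r)$, for every $\mu$. Summing over these $s$ gives

$$
I(\mu)\ge\frac{\lfloor\log_2(2r/w)\rfloor}{16r}. \qquad ∎
$$

**Remark 4.1.** Protocols for a common decision cannot obtain the logarithmic saving. Suppose each agent decides $0$ or $1$, deciding $1$ in the loss-free run and $0$ if it hears nothing. Suppose the agents disagree with probability at most $\delta$ under every loss pattern.

Take two agents at distance $D$ in an undirected graph. Regard the decision of the first, and minus the decision of the second, as their displacements, and let all other displacements be zero. Then $|\mathbb E\,e(K)|\le\delta$ and $\mathcal W(\Delta)=2D$. Inequality (7) gives $\delta\ge D/(K+D-1)$.

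On paths and rings, algorithm (10) improves on this by a factor of order $\ln n$. The gain is asymptotic, since the constants in Theorem 4 are large. Algorithm (10) also uses the absence of capacity limits in [1], because intermediate agents absorb the effect of abandoned transfers. Algorithm (4), by contrast, keeps each $x_i$ between its initial and target values.

## V. Numerical example

Take the three generators of [1], with costs

$$
\begin{aligned}
f_1&=0.096x_1^2+1.22x_1+51,\\
f_2&=0.072x_2^2+3.41x_2+31,\\
f_3&=0.105x_3^2+2.53x_3+78,
\end{aligned}
$$

and $x_i(0)=140$ MW. Then $\Delta^*\approx(-4.0707,\ 26.0307,\ -21.9599)^T$. Connect them by the directed ring $1\to2\to3\to1$, so that $D=2$ and $g=3$.

On a directed ring, put $S_r=\sum_{i\le r}\Delta_i$. A flow with net inflow $\Delta$ carries $c-S_r$ on the link leaving $r$, for some constant $c$. The cheapest nonnegative such flow has $c=\max_rS_r$. Treating $-\Delta$ in the same way gives

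$$
\mathcal W(\Delta)=n\,(\max_rS_r-\min_rS_r).
$$

Here $\mathcal W(\Delta^*)\approx78.092$ MW. Evaluating Theorems 1 and 2 gives the following optimal values over all algorithms satisfying Assumption 2.

- With $K=80$ exchanges, the narrowest band has width between $0.96$ and $1.03$ MW.
- A band of $\pm0.01$ MW takes between $3904$ and $3909$ exchanges.
- With $K=80$, the least worst-case probability of violating exact balance lies between $0.018$ and $0.026$.

## VI. Conclusion

Under unacknowledged packet loss, an algorithm satisfying Assumption 2 cannot keep the exact balance of [1] with certainty and still make progress. A bound on the imbalance costs a number of exchanges given, up to $3D$, by a round-trip earth mover's distance. When every agent has to move, the cost of a bound on the failure probability on an undirected graph is given within an absolute factor by the game (1). For networks with a Euclidean embedding of bounded dimension and distortion, the value of that game has the order of their Riesz capacity.

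Three questions are left open: closing the logarithmic gap in Theorem 2 on general digraphs, deciding whether $h(\mathcal G)$ has the order of the capacity on every undirected graph, and finding $\delta_K^*$ when only a few agents have to move.
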